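# Robust Portfolio Optimization under Arbitrarily Slow φ-Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the quantile-based scatter matrix and portfolio of Qiu, Han, Liu and Caffo for $d$ assets and $T$ stationary observations. Their rate $\sqrt{\log d/T}$ was proved for $\phi$-mixing coefficients at most $n^{-1-\epsilon}$. We allow any nonincreasing bound $\bar\phi(n)\to0$, keep their density condition at the quartiles, and assume no moments. Let $\Lambda(m)=\sum_{1\le k\le\log_2m}\bar\phi(2^k)/\sqrt k$, and let $T/\log d$ be large.

If the whole return vector is mixing, the max-norm error is $O_P\{(\sqrt{\log d}+e^{C\Lambda(T)})/\sqrt T\}$. The rate for independent data therefore holds under *every* mixing rate once $\log d\ge e^{C\sqrt{\log T}}$. If only single assets and their pairwise sums and differences are mixing, the error is $O_P\{e^{C\Lambda(T/\log d)}\sqrt{\log d/T}\}$. Both rates are minimax up to the constant in the exponent.

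The upper bounds extend to the excess portfolio risk when the population scatter matrix satisfies the method's eigenvalue constraints. For fixed gross exposure and $d\ge T$, we prove corresponding risk lower bounds for the pairwise rate and for the first term of the joint rate.

## 1 Introduction

The global minimum variance (GMV) portfolio is the solution of Markowitz's problem [1] that requires no expected returns. For large portfolios it is usually computed under a limit on short positions [2, 3]. Its excess risk is then controlled by the largest entrywise error of the estimated covariance matrix.

Heavy tails make that error hard to control. Qiu, Han, Liu and Caffo [4] replaced the covariance matrix by a scatter matrix built from the $Q_n$ scale [5], and obtained the rate $\sqrt{\log d/T}$ without moment assumptions. They assume that each return series, and each sum or difference of two series, has mixing coefficients $\phi(n)\le n^{-1-\epsilon}$. Their bound involves $C_\epsilon=\sum_n n^{-1-\epsilon}$, which diverges as $\epsilon\to0$. This leaves open whether slower mixing really costs anything.

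General concentration inequalities give a partial answer. Gaussian tails for bounded sums were obtained in [6] under $\sum\phi(n)<\infty$ and in [7] under $\sum\phi(n)^{1/2}<\infty$. The inequality of [8] needs only $\sum\phi(n)/\sqrt n<\infty$; see [9]. For U-statistics, [10] gives high-dimensional bounds under exponential mixing conditions. At the level of variances, at most linear growth is classical when $\sum_k\phi(2^k)^{1/2}<\infty$ [11, 12], and [13] supplies maximal inequalities without a mixing rate. Applied entry by entry, such results multiply the cost of dependence by $\sqrt{\log d}$. In a different setting, [14] showed that sufficiently rich function classes retain their independent-data rates under polynomial $\beta$-mixing.

In this paper we analyze the procedure of [4] under an arbitrary $\phi$-mixing rate, and we make three contributions. First, when the return vector is jointly mixing, we show that the costs of dimension and dependence add. In high enough dimension, no condition on the mixing rate is needed. The reason is a determinant inequality, which shows that dependence can substantially inflate the variance in only a few directions. Secondly, under the pairwise assumption of [4], we bound the error by the product of the two costs. Thirdly, we prove lower bounds over all estimators, which show that this difference between the two assumptions is real.

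## 2 Background

This section fixes the notation and recalls the optimization problem.

### 2.1 Notation

We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for vector norms, $\|\cdot\|_\infty$ for the supremum of a function, and $\|\cdot\|_{L^q}$ for moment norms. For matrices, $\|\mathbf M\|_{\max}=\max_{jk}|M_{jk}|$, and $\preceq$ is the positive semidefinite order. Stationarity is always strict.

The symbols $C,C_1,\dots$ and $c_0,c_1,\dots$ denote positive absolute constants, and $C$ may change between occurrences. The plain letter $c$ is reserved for the gross exposure. Throughout, $d\ge2$ and $T\ge2$.

### 2.2 Gross-exposure Constrained GMV Formulation

For $c\ge1$, let
$$\mathcal W_c=\{\mathbf w\in\mathbb R^d:\mathbf 1^{\mathsf T}\mathbf w=1,\ \|\mathbf w\|_1\le c\},\qquad R(\mathbf w;\mathbf M)=\mathbf w^{\mathsf T}\mathbf M\mathbf w .$$
The constrained GMV portfolio of [3] minimizes $R(\mathbf w;\boldsymbol\Sigma)$ over $\mathcal W_c$, where $\boldsymbol\Sigma$ is the covariance matrix of the returns.

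## 3 Method

We use the method of [4] unchanged. For a real random variable $Z$ with independent copy $\widetilde Z$, put
$$G(y)=\mathbb P(|Z-\widetilde Z|\le y),\qquad \sigma^{\rm Q}(Z)=\inf\{y:G(y)\ge1/4\}.$$
The sample scale $\widehat\sigma^{\rm Q}$ is defined in the same way from the empirical distribution function $\widehat G$ of $\{|z_s-z_t|\}_{s<t}$. For a return vector $\boldsymbol X$, the scatter matrix $\mathbf R^{\rm Q}$ has entries
$$\mathbf R^{\rm Q}_{jj}=\sigma^{\rm Q}(X_j)^2,\qquad \mathbf R^{\rm Q}_{jk}=\tfrac14\big[\sigma^{\rm Q}(X_j+X_k)^2-\sigma^{\rm Q}(X_j-X_k)^2\big].$$
Its estimate $\widehat{\mathbf R}^{\rm Q}$ uses the sample scales computed from $\boldsymbol X_1,\dots,\boldsymbol X_T$.

Fix $0<\lambda_{\min}<\lambda_{\max}\le\infty$. Let $S_\lambda$ be the set of symmetric matrices with eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, and let $\widetilde{\mathbf R}^{\rm Q}$ be a point of $S_\lambda$ closest to $\widehat{\mathbf R}^{\rm Q}$ in $\|\cdot\|_{\max}$. The estimated portfolio $\widetilde{\mathbf w}^{\rm opt}$ minimizes $R(\mathbf w;\widetilde{\mathbf R}^{\rm Q})$ over $\mathcal W_c$. The excess risk of a portfolio is
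$$\mathcal E(\mathbf w)=R(\mathbf w;\mathbf R^{\rm Q})-\min_{\mathbf v\in\mathcal W_c}R(\mathbf v;\mathbf R^{\rm Q}).$$

**Remark 3.1.** The procedure uses no information about the dependence. It attains all the upper bounds below without additional tuning.

## 4 Theoretical Properties

We give the upper bounds first, then the lower bounds, and finally the two probabilistic results behind the upper bounds. Proofs are in the supplement. The first lemma, from [3, 4], reduces the risk to a matrix error.

**Lemma 4.1.** *If $\widehat{\mathbf w}$ minimizes $R(\cdot\,;\mathbf M)$ over $\mathcal W_c$, then $\mathcal E(\widehat{\mathbf w})\le2c^2\|\mathbf M-\mathbf R^{\rm Q}\|_{\max}$.*

**Definition 4.2.** *For a stationary process $\{Z_t\}_{t\in\mathbb Z}$, let*
$$\phi(n)=\sup\big\{|\mathbb P(A\mid B)-\mathbb P(A)|:\ B\in\sigma(Z_t,t\le0),\ \mathbb P(B)>0,\ A\in\sigma(Z_t,t\ge n)\big\}.$$
*An envelope is a nonincreasing sequence $\bar\phi(n)\in[0,1]$ that tends to zero. The process has envelope $\bar\phi$ if $\phi(n)\le\bar\phi(n)$ for all $n\ge1$. We set*
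$$n_0=\min\{n:\bar\phi(n)\le2^{-42}\},\qquad \Lambda(m)=\sum_{1\le k\le\log_2m}\frac{\bar\phi(2^k)}{\sqrt k}.$$

For every envelope, $\Lambda(m)\le2\sqrt{\log_2m}$ when $m\ge1$.

Let $\{\boldsymbol X_t\}$ be stationary, and let $\mathcal G$ consist of the $d^2$ maps $x_j$ and $x_j\pm x_k$, $j<k$. We consider two dependence conditions. The first extends the condition of [4] to a general envelope, and the second implies the first.

**Condition 1 (pairwise mixing).** *For each $g\in\mathcal G$, the process $\{g(\boldsymbol X_t)\}$ has envelope $\bar\phi$.*

**Condition 1′ (joint mixing).** *The process $\{\boldsymbol X_t\}$ has envelope $\bar\phi$.*

The distributional assumption is that of [4].

**Condition 2.** *There are $\kappa,\eta>0$ with the following property. For each $g\in\mathcal G$, the variable $Z=g(\boldsymbol X_1)$ has a continuous distribution, and $G'(y)\ge\eta$ whenever $|y-\sigma^{\rm Q}(Z)|\le\kappa$.*

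Write $\sigma^{\rm Q}_{\max}=\max_{g\in\mathcal G}\sigma^{\rm Q}(g(\boldsymbol X_1))$.

**Theorem 4.3.** *Assume Condition 2. Let $0<\alpha\le1/e$, $\ell=\log(1/\alpha)$ and $L=\log(d/\alpha)$. For a suitable absolute constant $C$, define*
$$\Delta_T=\begin{cases}C\sqrt{n_0\,L\,e^{C\Lambda(T/L)}/T}&\text{under Condition 1},\\[4pt] C\sqrt{n_0\,\big(\log d+\ell\,e^{C\Lambda(T/\ell)}\big)/T}&\text{under Condition 1}',\end{cases}$$
*and $r_T=3\sigma^{\rm Q}_{\max}\Delta_T/\eta$. If $\Delta_T<\eta\kappa$, then with probability at least $1-\alpha$,*
$$\|\widehat{\mathbf R}^{\rm Q}-\mathbf R^{\rm Q}\|_{\max}\le r_T .$$
*If also $\mathbf R^{\rm Q}\in S_\lambda$, then $\|\widetilde{\mathbf R}^{\rm Q}-\mathbf R^{\rm Q}\|_{\max}\le2r_T$ on the same event.*

With $\bar\phi,\alpha,\kappa,\eta$ and $\sigma^{\rm Q}_{\max}$ fixed, the theorem has three consequences.

1. Under joint mixing, $r_T=O(\sqrt{\log d/T})$ for every envelope as soon as $\log d\ge e^{C\sqrt{\log T}}$. This covers $\log d\ge T^a$ for any $a>0$.
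2. Under pairwise mixing, $r_T\le(\log d/T)^{1/2-o(1)}$ for every envelope as $T/\log d\to\infty$. The rate is $\sqrt{\log d/T}$ if $\Lambda(\infty)<\infty$, or equivalently if $\sum_{n\ge2}\bar\phi(n)/(n\sqrt{\log n})<\infty$.
3. The assumption of [4] permits the envelope $1/n$, for which $n_0$ is absolute and $\Lambda\le1$. The factor $C_\epsilon$ is therefore unnecessary.

**Theorem 4.4.** *Under the assumptions of Theorem 4.3, including $\mathbf R^{\rm Q}\in S_\lambda$, with probability at least $1-\alpha$ we have*
$$\mathcal E(\widetilde{\mathbf w}^{\rm opt})\le4c^2r_T .$$

For absolutely continuous elliptical returns with finite covariance, $\mathbf R^{\rm Q}=c^{\rm Q}\boldsymbol\Sigma$ for a scalar $c^{\rm Q}>0$ [4, Theorem 4.6]. The excess variance is then at most $4c^2r_T/c^{\rm Q}$.

We now turn to optimality. Fix any envelope. Let $\mathcal P$ be the class of stationary processes satisfying Condition 1, Condition 2 with $\kappa=1/2$ and $\eta=1/10$, and the bounds $\sigma^{\rm Q}_{\max}\le2$ and $\mathbf R^{\rm Q}\succeq\mathbf I/3$. Define $\mathcal P'$ in the same way with Condition 1′. Theorem 4.4 applies to both classes when $\lambda_{\min}\le1/3$ and $\lambda_{\max}=\infty$.

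**Theorem 4.5.** *If $T\ge6\log d$, every estimator $\widehat{\mathbf R}$ satisfies*
$$\sup_{\mathcal P}\mathbb P\Big(\|\widehat{\mathbf R}-\mathbf R^{\rm Q}\|_{\max}\ge c_0\,e^{c_0\Lambda(T/\log d)}\sqrt{\tfrac{\log d}T}\Big)\ge\frac13,$$
$$\sup_{\mathcal P'}\mathbb P\Big(\|\widehat{\mathbf R}-\mathbf R^{\rm Q}\|_{\max}\ge c_0\,\frac{\sqrt{\log d}+e^{c_0\Lambda(T)}}{\sqrt T}\Big)\ge\frac13 .$$

**Theorem 4.6.** *Suppose that $6\log d\le T\le d$, that $d$ exceeds an absolute constant, and that $1\le c\le d^{1/5}$. Every portfolio rule $\widehat{\mathbf w}$ with values in $\mathcal W_c$ satisfies*
$$\sup_{\mathcal P}\mathbb P\Big(\mathcal E(\widehat{\mathbf w})\ge c_0\,e^{c_0\Lambda(T/\log d)}\sqrt{\tfrac{\log d}T}\Big)\ge\frac12,\qquad \sup_{\mathcal P'}\mathbb P\Big(\mathcal E(\widehat{\mathbf w})\ge c_0\sqrt{\tfrac{\log d}T}\Big)\ge\frac12 .$$

The returns used in these lower bounds are serially uncorrelated and have Gaussian tails. The loss is thus caused by dependence alone.

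The remaining two results explain the additive rate.

**Theorem 4.7.** *Let $\{Z_t\}$ be a stationary process in a Euclidean space, with envelope $\bar\phi$ and $\phi(1)\le2^{-42}$. Let $\mathbf f=(f_1,\dots,f_K)^{\mathsf T}$ satisfy $\mathbb Ef_i(Z_0)=0$, $\|f_i\|_\infty\le1$ and $\mathbb Ef_i(Z_0)^2\le b^5$, where $0<b\le1$. Put $\mathbf V_j=2^{-j}\operatorname{Cov}\big(\sum_{t=1}^{2^j}\mathbf f(Z_t)\big)$. For every integer $J\ge0$ there is a matrix $\mathbf H$ such that $\mathbf H\succeq\mathbf V_j$ for $0\le j\le J$ and*
$$(\det\mathbf H)^{1/K}\le Cb\,\exp\big(C\Lambda(2^J)/\sqrt K\big).$$

For $K\ge\Lambda(2^J)^2$, the right side does not depend on the mixing rate. This resembles the Hilbert–Schmidt criterion for absolute regularity of Gaussian processes [15], although no Gaussian structure is assumed.

**Theorem 4.8.** *Let $\{Z_t\}$ be a stationary process in a Euclidean space, with envelope $\bar\phi$. Let $g_1,\dots,g_D$ be measurable real functions such that each $g_i(Z_0)$ has a continuous distribution function $F_i$. Let $\widehat F_i$ be its empirical counterpart based on $Z_1,\dots,Z_T$. For $x\ge1$, with probability at least $1-e^{-x}$,*
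$$\max_{i\le D}\|\widehat F_i-F_i\|_\infty\le C\sqrt{\frac{n_0\big(\log D+x\,e^{C\Lambda(T/x)}\big)}T}.$$

## 5 Examples

Take $d=\lceil e^{\sqrt T}\rceil$, fix $c$, and let $T\to\infty$. Table 1 lists the minimax error, at confidence level $3/4$, divided by $\sqrt{\log d/T}$. By Theorems 4.3–4.6, the entries apply both to the scatter matrix and to the excess risk.

*Table 1: The cost of serial dependence when $d=\lceil e^{\sqrt T}\rceil$.*

| $\bar\phi(n)$ for large $n$ | $\Lambda(m)$ | Pairwise mixing | Joint mixing |
|---|---|---|---|
| $n^{-a}$, $a>0$ | $O(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $(\log n)^{-\gamma}$, $\gamma>1/2$ | $O(1)$ | $\Theta(1)$ | $\Theta(1)$ |
| $(\log n)^{-1/2}$ | $\Theta(\log\log m)$ | $(\log T)^{\Theta(1)}$ | $\Theta(1)$ |
| $(\log n)^{-\gamma}$, $0<\gamma<1/2$ | $\Theta((\log m)^{1/2-\gamma})$ | $e^{\Theta((\log T)^{1/2-\gamma})}$ | $\Theta(1)$ |

The result of [4] covers the first row with $a>1$. Under pairwise mixing, each asset can carry its own slowly varying component. Under joint mixing, all assets share one budget of dependence, and only a few such components can be strong.

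## 6 Discussion

The quantile-based portfolio needs far less mixing than its original analysis suggests. For the scatter matrix, we have determined the minimax rate under every envelope and under both forms of the mixing assumption, up to the constant in the exponent.

Several limitations remain. The numerical constants are large and have not been optimized, so the explicit bound of [4] may be smaller at practical sample sizes. The risk lower bound does not recover the factor $c^2$. Under joint mixing, we do not know whether the term $e^{C\Lambda(T)}/\sqrt T$ is necessary for the risk, as it is for the scatter matrix.

---

# Supplement

## A Deviation Inequalities

In Sections A.1–A.3, $\{Z_t\}$ satisfies the assumptions of Theorem 4.7, and $\mathcal F_t=\sigma(Z_s:s\le t)$. For a bounded centered function $f$, write $S_{s,t}(f)=\sum_{s<r\le t}f(Z_r)$ and $S_n=S_{0,n}$.

We use a standard reformulation of Definition 4.2. Almost surely, the conditional law of $(Z_r)_{r\ge t+n}$ given $\mathcal F_t$ is within total variation distance $\phi(n)$ of its unconditional law.

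### A.1 Exponential Moments

The first lemma is the Ottaviani–Hoffmann-Jørgensen stopping argument, which was adapted to $\phi$-mixing in [13].

**Lemma A.1.** *Let $f$ be vector-valued. Suppose that $\|f\|_2\le v$ everywhere and $\mathbb E\|S_i(f)\|_2\le v$ for $i\le n$. Then for all $t$ and all $i\le n$,*
$$\mathbb E\big[\exp\{\|S_{t,t+i}(f)\|_2/(Cv)\}\mid\mathcal F_t\big]\le2 .$$

*Proof.* Markov's inequality and $\phi(1)\le1/16$ give $\mathbb P(\|S_{t,t+i}\|_2>16v\mid\mathcal F_t)\le1/8$ for all $t$ and $i\le n$. Let $\tau$ be the first $i$ with $\|S_{t,t+i}\|_2>32v$. Conditioning at time $t+\tau$ gives
$$\tfrac78\,\mathbb P(\tau\le n\mid\mathcal F_t)\le\mathbb P(\|S_{t,t+n}\|_2>16v\mid\mathcal F_t)\le\tfrac18 .$$
At time $\tau$ the norm is at most $33v$. Restarting there $r$ times yields $\mathbb P(\max_{i\le n}\|S_{t,t+i}\|_2>33rv\mid\mathcal F_t)\le7^{-r}$. Integrating this tail proves the claim. ∎

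**Lemma A.2.** *Let $f$ be real-valued and $y\ge1$. If $\|f\|_\infty\le v$ and $\|S_i(f)\|_{L^2}\le v$ for all $i\le N/y$, then $\mathbb P(|S_N(f)|>Cvy)\le e^{-3y}$.*

*Proof.* The case $y>N$ is trivial. Otherwise split the sum into at most $3y$ blocks of length at most $\lfloor N/y\rfloor$. Lemma A.1 and successive conditioning give $\mathbb E\exp\{|S_N|/(Cv)\}\le8^y$. Hence $\mathbb P(|S_N|>6Cvy)\le8^ye^{-6y}\le e^{-3y}$. ∎

### A.2 Proof of Theorem 4.7

We start from the doubling recursion of [11, 12], expressed through conditional means as in [16]. Write $\mathbf S$ for $S(\mathbf f)$.

**Step 1: a monotone majorant.** Let $j_0$ be the least positive integer with $2^{j_0}\ge b^{-4}$. Put $\mathbf H_{j_0}=2^{j_0}\mathbf V_0+b\mathbf I$. This matrix dominates $\mathbf V_i$ for $i\le j_0$. Its trace is at most $3bK$, so its determinant is at most $(3b)^K$. For $j\ge j_0$, define
$$\mathbf M_j=\mathbf H_j^{-1/2}(\mathbf V_{j+1}-\mathbf V_j)\mathbf H_j^{-1/2},\qquad \mathbf H_{j+1}=\mathbf H_j^{1/2}(\mathbf I+\mathbf M_j^+)\mathbf H_j^{1/2},$$
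where $\mathbf M_j^+$ is the positive part of $\mathbf M_j$. By induction, the matrices $\mathbf H_j$ increase and $\mathbf H_j\succeq\mathbf V_i$ for all $i\le j$. Also $\mathbf H_j\succeq b\mathbf I\succeq2^{-j/4}\mathbf I$.

Introduce the norms
$$|a|_j=2^{j/2}(a^{\mathsf T}\mathbf H_ja)^{1/2}+2^{j/4}\|a\|_1,\qquad a\in\mathbb R^K,$$
and let $|\cdot|_j^*$ be their duals. They satisfy
$$|a|_{j+1}\ge2^{1/4}|a|_j,\qquad \|a^{\mathsf T}\mathbf f\|_\infty\le2^{-j/4}|a|_j,\qquad \|a^{\mathsf T}\mathbf S_{2^j}\|_{L^2}\le|a|_j .\tag{A.1}$$
The binary expansion of $n\le2^j$ gives $\|a^{\mathsf T}\mathbf S_n\|_{L^2}\le4|a|_j$. By Lemma A.1,
$$\mathbb E[(a^{\mathsf T}\mathbf S_{t,t+n})^4\mid\mathcal F_t]\le C|a|_j^4\qquad(n\le2^j).\tag{A.2}$$

Below, suprema over $a$ are taken over countable dense sets, so the almost sure bounds hold simultaneously. Set
$$\mathbf g_j=\mathbb E[\mathbf S_{2^j}\mid\mathcal F_0],\qquad u_j=\big\||\mathbf g_j|_j^*\big\|_{L^{4/3}} .$$
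By (A.2), $u_j\le C$.

**Step 2: growth of the determinant.** By stationarity, $\mathbf V_{j+1}-\mathbf V_j$ is the symmetric part of $2^{-j}\mathbb E[\mathbf S_{-2^j,0}\,\mathbf g_j^{\mathsf T}]$. We have $\operatorname{tr}\mathbf M_j^+=\operatorname{tr}(\boldsymbol\Pi\mathbf M_j)$ for an orthogonal projection $\boldsymbol\Pi$. Hölder's inequality therefore gives
$$\operatorname{tr}\mathbf M_j^+\le2^{-j}\,\big\|\|\mathbf H_j^{-1/2}\mathbf S_{2^j}\|_2\big\|_{L^4}\,\big\|\|\mathbf H_j^{-1/2}\mathbf g_j\|_2\big\|_{L^{4/3}} .$$

For the first norm, note that $\|\mathbf H_j^{-1/2}\mathbf f\|_2\le2^{j/8}\sqrt K$, and that $\mathbb E\|\mathbf H_j^{-1/2}\mathbf S_{2^i}\|_2^2\le2^iK$ for $i\le j$. Lemma A.1 applies with $v=4\cdot2^{j/2}\sqrt K$ and bounds this norm by $C2^{j/2}\sqrt K$.

For the second norm, $\|a\|_1\le2^{j/8}\sqrt K\,(a^{\mathsf T}\mathbf H_ja)^{1/2}$. By duality,
$$\|\mathbf H_j^{-1/2}\mathbf g_j\|_2\le2^{j/2}(1+2^{-j/8}\sqrt K)\,|\mathbf g_j|_j^* .$$
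Since $\log\det(\mathbf I+\mathbf M_j^+)\le\operatorname{tr}\mathbf M_j^+$ and $u_j\le C$, we obtain
$$\log\det\mathbf H_{j+1}-\log\det\mathbf H_j\le C\sqrt K\,u_j+CK2^{-j/8}.\tag{A.3}$$

It remains to sum the $u_j$. Fix $k\ge j_0$, let $I=\{k,\dots,2k-1\}$, and put $\phi_*=\phi(\lfloor2^{k/8}\rfloor)$. We will prove that
$$U:=k^{-1/4}\Big(\sum_{j\in I}u_j^{4/3}\Big)^{3/4}\le C(\phi_*+1/k).\tag{A.4}$$

For $j\in I$, let $\mathbf B_j=\mathbf S_{2^j,2^{j+1}}$, $\mathbf e_j=\mathbb E[\mathbf B_j\mid\mathcal F_0]$ and $\mathbf h_j=\mathbb E[\mathbf B_j\mid\mathcal F_{2^j}]$. Define
$$\omega_e=k^{-1/4}\Big(\sum_{j\in I}(|\mathbf e_j|_j^*)^{4/3}\Big)^{3/4},$$
and define $\omega_h$ in the same way from the $\mathbf h_j$. Stationarity gives $\|\omega_h\|_{L^{4/3}}=U$.

**Step 3: bounding $U$ by $\omega_e$.** We have $\mathbf g_j=\mathbf g_k+\sum_{k\le i<j}\mathbf e_i$, and $|\cdot|_j^*\le2^{-(j-i)/4}|\cdot|_i^*$ for $i\le j$. Since $\sum_{r\ge0}2^{-r/4}<7$, Young's convolution inequality gives
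$$U\le7\|\omega_e\|_{L^{4/3}}+7k^{-1/4}u_k .$$

To bound $u_k$, take $|a|_k\le1$. By (A.1), the terms of $a^{\mathsf T}\mathbf S_{2^k}$ with index below $\lfloor2^{k/8}\rfloor$ contribute at most $2^{-k/8}$. The sum $W$ of the other terms has mean zero. Its conditional law given $\mathcal F_0$ is within $\phi_*$ of its law. Hölder's inequality for the difference of these two laws, together with (A.2), gives
$$|\mathbb E[W\mid\mathcal F_0]|\le\big(\mathbb E[W^4\mid\mathcal F_0]+\mathbb EW^4\big)^{1/4}(2\phi_*)^{3/4}\le C\phi_*^{3/4}.$$
Thus $u_k\le2^{-k/8}+C\phi_*^{3/4}$. Using $k^{-1/4}\phi_*^{3/4}\le1/k+\phi_*$, we conclude that
$$U\le7\|\omega_e\|_{L^{4/3}}+C(\phi_*+1/k).\tag{A.5}$$

**Step 4: bounding $\omega_e$ by a small multiple of $U$.** Take deterministic vectors $a_j$, $j\in I$, with $\sum_j|a_j|_j^4\le1/k$. Then $\sum_j|a_j|_j^2\le1$ and $\sum_j|a_j^{\mathsf T}\mathbf h_j|\le\omega_h$.

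Let $P_j=\sum_{k\le i\le j}a_i^{\mathsf T}\mathbf B_i$. The variables $a_j^{\mathsf T}(\mathbf B_j-\mathbf h_j)$ are martingale differences with total variance at most one. Doob's inequality gives $\mathbb E\max_j|P_j|\le2+U$. Put
$$\tau=2^{21}(2+U),\qquad A=\{\max_j|P_j|>\tau\}.$$
Then $\mathbb P(A)\le2^{-21}$. The event $A$ depends only on times after $2^k$, so $\mathbb P(A\mid\mathcal F_0)\le2^{-21}+\phi_*\le2^{-20}$.

Let $\chi_j$ be the indicator that $|P_i|\le\tau$ for all $k\le i<j$, and consider the stopped sum $P^*=\sum_j\chi_ja_j^{\mathsf T}\mathbf B_j$. It satisfies $|P^*|\le\tau+O$, where $O=\max_j|a_j^{\mathsf T}\mathbf B_j|$. By (A.2), $\mathbb E[O^4\mid\mathcal F_0]\le C/k$. Truncating $P^*$ at $\pm(\tau+1)$ changes it by at most $(O-1)_+\le O^4$. Since $P^*$ also depends only on times after $2^k$,
$$|\mathbb E[P^*\mid\mathcal F_0]-\mathbb EP^*|\le2(\tau+1)\phi_*+C/k .$$

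Now let $P^\circ=\sum_j(1-\chi_j)a_j^{\mathsf T}\mathbf h_j$, so that $|P^\circ|\le\mathbb 1_A\,\omega_h$. Because $\chi_j$ is $\mathcal F_{2^j}$-measurable,
$$\sum_ja_j^{\mathsf T}\mathbf e_j=\mathbb E[P^*+P^\circ\mid\mathcal F_0],\qquad \mathbb E[P^*+P^\circ]=0 .$$
Subtract these identities and apply Hölder's inequality to $\mathbb 1_A\,\omega_h$. This gives
$$\sum_ja_j^{\mathsf T}\mathbf e_j\le2(\tau+1)\phi_*+C/k+2^{-5}\Big(\mathbb E[\omega_h^{4/3}\mid\mathcal F_0]^{3/4}+U\Big).$$
The right side does not depend on $(a_j)$, and the supremum of the left side is $\omega_e$. Taking $L^{4/3}$ norms and using $\phi_*\le2^{-42}$, we get
$$\|\omega_e\|_{L^{4/3}}\le C(\phi_*+1/k)+(2^{-20}+2^{-4})\,U .$$
Since $7(2^{-20}+2^{-4})<1/2$ and $U<\infty$, substitution in (A.5) proves (A.4).

**Step 5: summation.** By Hölder's inequality and (A.4),
$$\sum_{j\in I}u_j\le\sqrt k\,U\le C\big(\sqrt k\,\phi_*+k^{-1/2}\big).$$
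For $k\ge16$, monotonicity gives $\sqrt k\,\phi_*\le C\sum_{k/16<i\le k/8}\bar\phi(2^i)/\sqrt i$. These ranges of $i$ are disjoint for $k=j_0,2j_0,4j_0,\dots$, and at most four of these values of $k$ are below $16$. Hence
$$\sum_{j_0\le j<J}u_j\le C\{1+\Lambda(2^J)\}.$$
Summing (A.3) proves the theorem with $\mathbf H=\mathbf H_{\max(J,j_0)}$. ∎

### A.3 A Maximal Inequality

**Lemma A.3.** *Let $\mathcal H$ be a finite nonempty class of centered functions with $\|f\|_\infty\le1$ and $\mathbb Ef(Z_0)^2\le b^5\le1$. Let $x\ge1$ and $y\ge\log|\mathcal H|+xe^{C_1\Lambda(N/x)}$, and put $m=N/y$. With probability at least $1-e^{-x}$,*
$$\max_{f\in\mathcal H}|S_N(f)|/N\le C\big(\sqrt{b/m}+m^{-3/4}\big).$$

*Proof.* We may assume $m\ge1$. Let $J=\lfloor\log_2m\rfloor$, and define the quadratic form
$$Q(f)=\sum_{j=0}^J2^{(j-J)/2}\,2^{-j}\,\mathbb ES_{2^j}(f)^2 .$$
Binary expansion and the Cauchy–Schwarz inequality give $\|S_n(f)\|_{L^2}\le2\sqrt{mQ(f)}$ for $n\le m$. The weights $2^{(j-J)/2}$ sum to less than $4$. By Theorem 4.7, the $Q$-Gram determinant of any $K$ members of $\mathcal H$ is therefore at most $\big(C_2b\,e^{C_2\Lambda(m)/\sqrt K}\big)^K$.

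We use the classical maximal-volume (Auerbach) selection. Among all subsets of $\mathcal H$, choose $\{f_1,\dots,f_K\}$ to maximize the Gram determinant divided by $(eC_2b)^K$. The empty set has value one, so
$$K\le C_2^2\Lambda(m)^2 .$$

For $f\in\mathcal H$, write $f=\sum_i\beta_if_i+r_f$, with $r_f$ $Q$-orthogonal to the $f_i$. Adding $f$ to the subset multiplies the determinant by $Q(r_f)$. Replacing $f_i$ by $f$ multiplies it by at least $\beta_i^2$. Maximality thus gives
$$Q(r_f)\le eC_2b,\qquad|\beta_i|\le1,\qquad\|r_f\|_\infty\le1+K .$$

Apply Lemma A.2 to each $r_f$, with level $y$ and $v=C\sqrt{mb}+1+K$. Outside an event of probability $|\mathcal H|e^{-3y}\le e^{-3x}$,
$$\max_f|S_N(r_f)|/N\le C\{\sqrt{b/m}+(1+K)/m\}.$$
Since $K\le C\log_2m$, this has the required form.

If $K\ge1$, it remains to treat the selected functions. Put $\Lambda_x=\Lambda(N/x)\ge\Lambda(m)$. Theorem 4.7 in dimension one and binary expansion give $\|S_n(f_i)\|_{L^2}\le C\sqrt{bn}\,e^{C\Lambda_x}$ for $n\le N/x$. Apply Lemma A.2 with level $Kx$. Outside an event of probability $Ke^{-3Kx}\le e^{-3x}$,
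$$\sum_i|S_N(f_i)|/N\le C\sqrt{bK^3e^{2C\Lambda_x}x/N}+CK^2x/N .$$
For large enough $C_1$, we have $K^3e^{2C\Lambda_x}x\le Cxe^{C_1\Lambda_x}\le Cy$. The last display is then at most $C(\sqrt{b/m}+1/m)$. Finally, $2e^{-3x}\le e^{-x}$. ∎

### A.4 Proof of Theorem 4.8

Let $y=\log D+xe^{C_1\Lambda(T/x)}$, $N=\lfloor T/(2n_0)\rfloor$ and $m=N/y$. If $m<1$, the claimed bound exceeds one. So assume $m\ge1$, which implies $N\ge T/(4n_0)$.

Cut time into blocks of length $n_0$. The odd blocks form a stationary process with envelope $\bar\phi$ and first mixing coefficient at most $2^{-42}$. The same is true of the even blocks.

For a centered $f$ with $\|f\|_\infty\le1$, let $\bar f$ be its average over a block. Averaging increases neither the supremum nor the variance. Writing $S'$ and $S''$ for sums over the two block processes, we have
$$\frac{|S_T(f)|}T\le\frac{|S'_N(\bar f)|+|S''_N(\bar f)|}{2N}+\frac1N .$$

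The variables $F_i(g_i(Z_t))$ are uniform on $[0,1]$, so it suffices to bound their empirical distribution functions. For $l\ge1$, let $\mathcal H_l$ consist of the centered indicators that $F_i(g_i(\cdot))$ lies in a dyadic interval of length $2^{-l}$, for $i\le D$. There are at most $D2^l$ such functions, each with variance at most $2^{-l}$.

Apply Lemma A.3 to both block processes with $b=2^{-l/5}$, replacing $x$ by $x+2l$ and $y$ by $4ly$. With probability at least $1-2\sum_{l\ge1}e^{-x-2l}\ge1-e^{-x}$, simultaneously for all $l$,
$$\max_{f\in\mathcal H_l}|S_T(f)|/T\le C\{2^{-l/10}\sqrt{l/m}+(l/m)^{3/4}\}.$$

Let $l_*=\max(1,\lceil\log_2m\rceil)$. If $u<1$ is a multiple of $2^{-l_*}$, then $(0,u]$ is a disjoint union of at most one dyadic interval from each level $l\le l_*$. Monotonicity between grid points costs at most $2^{-l_*}\le1/m$. Summing over the levels gives
$$\max_i\|\widehat F_i-F_i\|_\infty\le C\big(m^{-1/2}+l_*^2m^{-3/4}\big)\le Cm^{-1/2}\le C\sqrt{n_0y/T}.\qquad∎$$

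## B Proofs of the Upper Bounds

*Proof of Lemma 4.1.* On $\mathcal W_c$, the two objective functions differ by at most $c^2\|\mathbf M-\mathbf R^{\rm Q}\|_{\max}$. Apply this at both minimizers. ∎

*Proof of Theorems 4.3 and 4.4.* Under Condition 1′, apply Theorem 4.8 to $\{\boldsymbol X_t\}$ with $D=d^2$ and $x=\ell$. Under Condition 1, apply it to each of the $d^2$ scalar processes with $D=1$ and $x=\log(d^2/\alpha)\in[L,2L]$, and take a union bound. In either case, with probability at least $1-\alpha$, all the series satisfy
$$4\|\widehat F-F\|_\infty+1/T\le\Delta_T .$$

Fix one series. The function $\iint\mathbb 1\{|z-z'|\le y\}\,d\widehat F(z)\,d\widehat F(z')$ is within $1/T$ of $\widehat G(y)$. Replacing one copy of $\widehat F$ by $F$ changes it by at most $2\|\widehat F-F\|_\infty$, because the inner integral is the mass of an interval. Replacing both copies gives $\|\widehat G-G\|_\infty\le\Delta_T$.

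By continuity, $G(\sigma^{\rm Q})=1/4$. Condition 2 and $\Delta_T<\eta\kappa$ give $\widehat G(\sigma^{\rm Q}+\Delta_T/\eta)\ge1/4$, and $\widehat G(y)<1/4$ for $y<\sigma^{\rm Q}-\Delta_T/\eta$. Hence $|\widehat\sigma^{\rm Q}-\sigma^{\rm Q}|\le\Delta_T/\eta$.

Condition 2 also forces $\kappa\le\sigma^{\rm Q}$, since $G$ vanishes on the negative axis. Therefore
$$|(\widehat\sigma^{\rm Q})^2-(\sigma^{\rm Q})^2|\le3\sigma^{\rm Q}\Delta_T/\eta\le r_T,$$
which bounds every entry of $\widehat{\mathbf R}^{\rm Q}-\mathbf R^{\rm Q}$.

If $\mathbf R^{\rm Q}\in S_\lambda$, the definition of the projection gives $\|\widetilde{\mathbf R}^{\rm Q}-\widehat{\mathbf R}^{\rm Q}\|_{\max}\le r_T$. The triangle inequality and Lemma 4.1 complete the proof. ∎

## C Proofs of the Lower Bounds

### C.1 A Filter That Amplifies a Shift

Let $\{\xi_t\}$ be i.i.d. standard normal variables, and let $\theta\in\mathbb R$.

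**Lemma C.1.** *For every envelope and every $m\ge4$, there is a function $\Psi$ of $M\le m$ arguments such that $Y_t=\Psi(\theta+\xi_t,\dots,\theta+\xi_{t-M+1})$ has the following properties.*

*(a) For any $\theta$, any $1\le n\le n'$ and any two values of $(\xi_t)_{t\le0}$, the Kullback–Leibler divergence between the conditional laws of $(Y_n,\dots,Y_{n'})$ is at most $\bar\phi(n)^2/2$.*

*(b) The function $p(\theta)=\frac12\mathbb E(1+\tanh Y_0)$ satisfies $p(0)=1/2$, and $p'(\theta)\ge c_1e^{c_1\Lambda(m)}$ for $|\theta|\le m^{-1/2}$.*

*For $\bar\phi\equiv0$, one may take $Y_t=\theta+\xi_t$.*

*Proof.* Let $l_*$ be the largest integer with $2^{l_*+1}\le\log_2m$. Put $J=2^{l_*+1}-1$, so that $2^{J+1}\le m$. Set $\psi_l=\bar\phi(2^{2^{l+1}})$ for $0\le l\le l_*$, and $\psi_{l_*+1}=0$. Define
$$\varepsilon_j=\tfrac18\,2^{-l/2}(\psi_l-\psi_{l+1})\qquad(2^l\le j<2^{l+1}).$$

Then $0\le\varepsilon_j\le1/8$ and $\sum_{j\ge2^l}\varepsilon_j^2\le\psi_l^2/64$. Grouping the terms of $\Lambda$ gives $\Lambda(m)\le1+\sqrt2\sum_l2^{l/2}\psi_l$. Summation by parts then gives
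$$\sum_j\varepsilon_j\ge\frac{1-2^{-1/2}}8\sum_l2^{l/2}\psi_l\ge\frac{\Lambda(m)-1}{40}.\tag{C.1}$$

Start from $Y^{(J+1)}_t=\theta+\xi_t$. For $j=J,\dots,1$, define
$$A^{(j)}_t=2^{-j/2}\sum_{s=1}^{2^j}Y^{(j+1)}_{t-s},\qquad D^{(j)}_t=\varepsilon_j2^{-j/2}\tanh A^{(j)}_t,\qquad Y^{(j)}_t=Y^{(j+1)}_t+D^{(j)}_t .$$
Take $Y=Y^{(1)}$. Each $Y_t$ depends on at most $2^{J+1}-1$ consecutive inputs.

*Part (a).* Let $k=\lfloor\log_2(n+1)\rfloor$. If $k>J$, the vector $(Y_n,\dots,Y_{n'})$ is independent of $(\xi_t)_{t\le0}$. Otherwise it is a function of $(Y^{(k)}_1,\dots,Y^{(k)}_{n'})$, because the stages $j<k$ look back $2^k-2<n$ steps in total. It suffices to bound the divergence for the latter vector.

Given the past, the map from $(\xi_1,\dots,\xi_{n'})$ to this vector is a triangular bijection. Conditionally on its earlier coordinates, $Y^{(k)}_t$ is normal with mean $\theta+\sum_{j\ge k}D^{(j)}_t$ and variance one.

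Fix a value of the vector, and consider the two trajectories that produce it from the two pasts. Let $\mathbf z_j\in\mathbb R^{n'}$ be the difference between their values of $D^{(j)}$. By the chain rule, the divergence is $\frac12\mathbb E\|\sum_{j\ge k}\mathbf z_j\|_2^2$.

Every coordinate of $\mathbf z_j$ is at most $2\varepsilon_j2^{-j/2}$ in absolute value. At times $1,\dots,n'$, the two versions of $Y^{(j+1)}$ differ by $-\sum_{k\le i\le j}\mathbf z_i$. Use the uniform bound for $t\le2^j$, and the Lipschitz property of $\tanh$ for $t>2^j$. This gives
$$\|\mathbf z_j\|_1\le2\varepsilon_j2^{j/2}+\varepsilon_j\sum_{k\le i\le j}\|\mathbf z_i\|_1 .$$
With $B=\max_j2^{-j/2}\|\mathbf z_j\|_1$, we obtain $2^{-j/2}\|\mathbf z_j\|_1\le\varepsilon_j(2+4B)$. Hence $B\le1/2$ and $\|\mathbf z_j\|_1\le4\varepsilon_j2^{j/2}$.

It follows that $|\mathbf z_i^{\mathsf T}\mathbf z_j|\le8\varepsilon_i\varepsilon_j2^{-|i-j|/2}$. Since $\sum_{r\in\mathbb Z}2^{-|r|/2}<6$, the divergence is at most $24\sum_{j\ge k}\varepsilon_j^2$. If $2^l\le k<2^{l+1}$, then $n<2^{k+1}\le2^{2^{l+1}}$. The divergence is therefore at most $24\psi_l^2/64\le\bar\phi(n)^2/2$.

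*Part (b).* The map $\Psi$ is odd, so $p(0)=1/2$. Let a dot denote differentiation in $\theta$. Then $\dot Y^{(J+1)}_t=1$ and
$$\dot Y^{(j)}_t=\dot Y^{(j+1)}_t+\varepsilon_j\operatorname{sech}^2(A^{(j)}_t)\;2^{-j}\sum_{s=1}^{2^j}\dot Y^{(j+1)}_{t-s}.$$
These derivatives lie between $1$ and $\prod_j(1+\varepsilon_j)$.

For $|\theta|\le m^{-1/2}$,
$$\mathbb E|A^{(j)}_t|\le1+2^{j/2}|\theta|+\sum_{i>j}\varepsilon_i2^{(j-i)/2}\le3,$$
and similarly $\mathbb E|Y_0|\le3$. Since $\log\operatorname{sech}^2x\ge-2|x|$, we have $\mathbb E\log\operatorname{sech}^2A^{(j)}_t\ge-6$.

For $u,v>0$ and $0<w<1$, the weighted arithmetic–geometric mean inequality gives $u+v\ge u^{1-w}(v/w)^w$. When $\varepsilon_j>0$, apply this to the recursion with $w=e^{-7}\varepsilon_j$. Concavity of the logarithm and stationarity yield
$$\mathbb E\log\dot Y^{(j)}_0\ge\mathbb E\log\dot Y^{(j+1)}_0+e^{-7}\varepsilon_j .$$
This is also true when $\varepsilon_j=0$. By Jensen's inequality,
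$$p'(\theta)=\tfrac12\mathbb E[\operatorname{sech}^2(Y_0)\,\dot Y_0]\ge\tfrac12\exp\Big(-6+e^{-7}\sum_j\varepsilon_j\Big).$$
Now use (C.1). ∎

### C.2 The Return Model

Take $m=T/\log d$ and
$$\delta=c_2\,e^{c_1\Lambda(m)}m^{-1/2}.$$
Since $\Lambda(m)\le2\sqrt{\log_2m}$, choosing $c_2$ small makes $\delta$ smaller than any prescribed absolute constant. We also take $c_2\le c_1/100$. By Lemma C.1(b), there is then a $\theta\in(0,m^{-1/2}/100]$ with $p(-\theta)=1/2-\delta$.

For $\mathcal S\subset\{1,\dots,d\}$, let $\{Y_{tj}\}_t$, $j\le d$, be independent processes from Lemma C.1. The $j$th process has parameter $\theta_j=-\theta\,\mathbb 1\{j\in\mathcal S\}$. Define
$$X_{tj}=b_{tj}f_t+2e_{tj},\qquad b_{tj}=\mathbb 1\{\zeta_{tj}\le Y_{tj}\}.$$
Here $f_t$ and $e_{tj}$ are standard normal, and $\zeta_{tj}$ has distribution function $(1+\tanh x)/2$. All these auxiliary variables are independent of one another and of the $Y$ processes. At each time, the loadings $b_{tj}$ are independent Bernoulli variables with means $p_j=1/2-\delta\,\mathbb 1\{j\in\mathcal S\}$.

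**Mixing.** Consider any two assets and any two pasts of the underlying variables. By Lemma C.1(a) and independence, the conditional laws of a finite stretch of their returns starting at time $n$ have divergence at most $\bar\phi(n)^2$. Pinsker's inequality bounds the total variation distance by $\bar\phi(n)$, and this bound passes to the infinite future. The unconditional law is a mixture of the conditional ones, so Condition 1 holds.

**Scales.** Given the loadings, $X_{tj}$ and $X_{tj}\pm X_{tk}$ are centered normal with variances $4+b_{tj}$ and $8+(b_{tj}\pm b_{tk})^2$. Let $q=\sigma^{\rm Q}(N(0,1))^2\approx0.203$. A normal scale mixture with variances in $[v_1,v_2]$ has squared scale in $[qv_1,qv_2]$. Thus every scale lies in $[0.9,1.6]$.

Each function $G$ has the form
$$G(y)=\mathbb E[2\Phi(y/\sqrt V)-1],\qquad 8\le V\le24,$$
where $\Phi$ is the standard normal distribution function. Its derivative exceeds $1/10$ on $[0.4,2.1]$. Hence Condition 2 holds with the required constants, and $\sigma^{\rm Q}_{\max}\le2$.

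Each $G$ is also a polynomial in the relevant $p_j$. By the implicit function theorem,
$$\mathbf R^{\rm Q}_{jj}=r_*(p_j),\qquad\mathbf R^{\rm Q}_{jk}=r(p_j,p_k)$$
for smooth functions $r_*$ and $r$, with $r$ symmetric. The variance ranges above give $4q\le r_*\le5q$ and $r\le q$. Since $(b+b')^2\ge(b-b')^2$, strictly when both loadings equal one, we also have $r>0$.

For $X_{tj}$ and $X_{tj}+X_{tk}$, the conditional variance strictly increases with $b_{tj}$. Thus $\partial G/\partial p_j<0$, and both scales have positive derivative in $p_j$. The law of $X_{tj}-X_{tk}$ depends only on $p_j+p_k-2p_jp_k$, whose gradient vanishes at $(1/2,1/2)$. Consequently,
$$r_*'(1/2)>0,\qquad\beta:=\partial_1r(1/2,1/2)>0 .$$

**Risk.** Put $r_0=r(\frac12,\frac12)$, $t_{\mathbf w}=\sum_jw_j$ and $W=\sum_{j\in\mathcal S}w_j$. Expanding the quadratic form gives
$$R(\mathbf w;\mathbf R^{\rm Q})=r_0t_{\mathbf w}^2-2\beta_\delta\,t_{\mathbf w}W+\nu W^2+\sum_ja_jw_j^2 .\tag{C.2}$$
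The coefficients are
$$\begin{aligned}
a_j&=r_*(p_j)-r(p_j,p_j)\in[3q,5q],\\
\beta_\delta&=r_0-r(\tfrac12-\delta,\tfrac12)=\beta\delta+O(\delta^2),\\
\nu&=r(\tfrac12-\delta,\tfrac12-\delta)-2r(\tfrac12-\delta,\tfrac12)+r_0=O(\delta^2).
\end{aligned}$$

Let $s=\lceil20q/(\beta\delta)\rceil$, and suppose $|\mathcal S|\le s$. Complete the square in $t_{\mathbf w}$ and use $W^2\le s\|\mathbf w\|_2^2$. This shows that (C.2) is at least $(3q-C\delta^2s)\|\mathbf w\|_2^2$, which is at least $\|\mathbf w\|_2^2/3$ for small $\delta$. The process therefore belongs to $\mathcal P$.

**Information.** The observations depend on $\mathcal S$ only through $3T$ consecutive inputs $\theta_j+\xi_{tj}$ for each asset. We may give the statistician these inputs and all the auxiliary variables. A sufficient statistic then consists of independent variables
$$\Gamma_j\sim N(\mu\,\mathbb 1\{j\in\mathcal S\},1),\qquad\mu^2=3T\theta^2\le3\cdot10^{-4}\,T/m .\tag{C.3}$$

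### C.3 Proof of Theorem 4.5

We use Theorem 2.5 of [17]. It concerns hypotheses $P_0,\dots,P_M$, $M\ge2$, whose parameters are pairwise at least $2\rho$ apart and which satisfy $M^{-1}\sum_{j=1}^M\mathrm{KL}(P_j,P_0)\le a\log M$ for some $a\in(0,1/8)$. It states that, under one of them, any estimator has error at least $\rho$ with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(1-2a-\sqrt{2a/\log M}\Big).$$

Take $\mathcal S=\emptyset,\{1\},\dots,\{d\}$. Because $r_*'(1/2)>0$, the corresponding scatter matrices are pairwise at least $c_3\delta$ apart in $\|\cdot\|_{\max}$. By (C.3), each divergence from the null is at most $\mu^2/2\le0.01\log d$. With $a=0.01$ and $M=d$, the displayed probability exceeds $1/3$. This proves the bound for $\mathcal P$.

For $\mathcal P'$, first use the same construction with $\bar\phi\equiv0$. The observations are then independent over time, so the process belongs to $\mathcal P'$. This gives a lower bound of order $\sqrt{\log d/T}$.

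Next take $m=T$. Use Lemma C.1 for the first asset only, and put $Y_{tj}=\xi_{tj}$ for $j\ge2$. Only one coordinate now carries serial dependence, so Lemma C.1(a) gives Condition 1′. The one-time laws retain the form analyzed in Section C.2.

Compare $\mathcal S=\emptyset$ with $\mathcal S=\{1\}$. The scatter matrices differ by at least $c_3\delta$, where now $\delta=c_2e^{c_1\Lambda(T)}/\sqrt T$. By (C.3) and Pinsker's inequality, the two laws are within total variation distance $0.01$. Under one of them, any estimator therefore has error at least $c_3\delta/2$ with probability above $1/3$.

The larger of these two lower bounds is at least their average. This proves the bound for $\mathcal P'$. ∎

### C.4 Proof of Theorem 4.6

We hide a set of slightly better assets, as in lower bounds for convex aggregation [18]. Take $m=T/\log d$. Since $T\le d$, we have $\delta\ge c_2/\sqrt d$ and $s\le C\sqrt d$. For large $d$, we can therefore form $s$ disjoint groups of $\lfloor d/s\rfloor\ge\sqrt d/C$ assets. Let $\mathcal S$ contain one uniformly chosen asset from each group, independently across groups.

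In the enlarged experiment (C.3), the posterior probability that $j\in\mathcal S$ is
$$\pi_j=e^{\mu\Gamma_j}\Big/\sum_{k\text{ in the group of }j}e^{\mu\Gamma_k},$$
and it is zero for assets outside the groups.

With probability at least $1-2/d$, we have $\max_j|\Gamma_j|\le\mu+2\sqrt{\log d}$. On this event, $2\mu\max_j|\Gamma_j|\le\frac14\log d$, so $\max_j\pi_j\le Cd^{-1/4}$. For $\widehat W=\sum_{j\in\mathcal S}\widehat w_j$, it follows that
$$\mathbb E|\widehat W|\le\mathbb E\sum_j|\widehat w_j|\,\pi_j\le c\,(Cd^{-1/4}+2/d)\le\tfrac18$$
when $c\le d^{1/5}$ and $d$ is large. By Markov's inequality and averaging over the prior, some $\mathcal S$ satisfies $\mathbb P(|\widehat W|\le1/4)\ge1/2$.

On the event $|\widehat W|\le1/4$, equation (C.2) gives
$$R(\widehat{\mathbf w};\mathbf R^{\rm Q})\ge r_0-\beta_\delta/2-|\nu| .$$
The portfolio with equal weights on $\mathcal S$ is feasible, and its risk is at most $r_0-2\beta_\delta+|\nu|+5q/s$. For small $\delta$, we conclude that
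$$\mathcal E(\widehat{\mathbf w})\ge\tfrac32\beta_\delta-2|\nu|-\tfrac14\beta\delta\ge\tfrac14\beta\delta .$$
This proves the bound for $\mathcal P$. The same construction with $\bar\phi\equiv0$ is independent over time and proves the bound for $\mathcal P'$. ∎
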